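# On the Low-Rank Barrier of Transformers: A Tangent-Line Perspective

Claude

*Autonomous unpublished manuscript*

## Abstract

A randomly initialized hardmax attention head on $n$ orthonormal tokens has expected rank at most $(1-1/e)n+O(1)\approx 0.63n$, whatever its head dimension. This *low-rank barrier* is the main theorem of "On the Limitation and Redundancy of Transformers: A Rank Perspective". We prove it by counting zero columns and summing Bernoulli's inequality once. The argument needs neither the approximation lemma of the original proof nor the comparison with the uniform distribution that is customary in occupancy problems. It gives the theorem at full strength and lowers the limiting additive constant from $2/e^2$ to the optimal $1/(2e)$. A separate short argument covers almost orthonormal tokens.

## 1 Introduction

The attention matrix of a Transformer (Vaswani et al., 2017) decides how tokens exchange information, and its rank is a basic measure of what one head can express. Anonymous (n.d.), called *the source paper* below, showed that this rank stays well short of the sequence length $n$ at initialization and zero temperature. For Gaussian weights and $n\ge2$ orthonormal tokens, the detailed version of its main theorem states that the attention matrix $\mathbf H$ satisfies

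$$\mathbb E[\operatorname{rank}(\mathbf H)]\le \Big(1-\frac1e\Big)n+\frac{2}{e^2}\Big(1+\frac1{n-1}\Big)^2. \tag{1}$$

The source paper reduces (1) to a lower bound on $\sum_{j=1}^n u_j^n$, where the $u_j$ are nonnegative and sum to $n-1$. The known ways to obtain such a bound have two stages: one deals with the $u_j$ being unequal, and the other converts an $n$-th power into an exponential. We observe that the tangent to $u\mapsto u^n$ at the point where this function equals $1/e$ does both at once:

$$e\,u^n\ \ge\ n e^{1/n}u-(n-1),\qquad u\ge 0.$$

The right side is affine in $u$, so its sum over the $u_j$ is known exactly.

This note makes two contributions.

1. It gives a short, self-contained proof of (1), with a smaller additive term for every $n$.
2. Apart from that proof, it shows that the new term is asymptotically optimal, and it extends the bound to the almost orthonormal inputs considered in the source paper.

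Section 2 sets up the model. Section 3 states the result and compares the available proofs. Earlier work is credited in Appendix A, and the complete proof is in Appendix B.

**Notations** Vectors and matrices are set in bold, $\mathbf I_n$ is the identity matrix, and $\|\cdot\|_F$ is the Frobenius norm. A *Gaussian matrix* has independent $\mathcal N(0,1)$ entries.

## 2 Problem Formulation

The tokens are the rows of a fixed matrix $\mathbf X\in\mathbb R^{n\times d}$. A head of dimension $d_h$ acts on them in two steps.

(i) Weights $\mathbf W_q,\mathbf W_k\in\mathbb R^{d\times d_h}$ produce the queries $\mathbf Q=\mathbf X\mathbf W_q$ and the keys $\mathbf K=\mathbf X\mathbf W_k$.

(ii) The zero-temperature attention matrix is

$$\mathbf H:=\operatorname{hardmax}(\mathbf Q\mathbf K^\top)=\operatorname{hardmax}(\mathbf X\mathbf W_q\mathbf W_k^\top\mathbf X^\top).$$

Here hardmax replaces the largest entry of each row by $1$ and the other entries by $0$. Ties go to the smallest index. They have probability zero in the setting of Theorem 1.

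## 3 Theoretical Analysis

### 3.1 Preliminaries

Our tool is Bernoulli's inequality: for an integer $n\ge1$,

$$t^n\ge nt-(n-1),\qquad t\ge0. \tag{2}$$

It holds because the difference of the two sides is $\sum_{k=1}^{n-1}(t-1)(t^k-1)$, and each term of this sum is nonnegative.

### 3.2 Main Results

**Theorem 1.** *Let $\mathbf W_q,\mathbf W_k$ be independent Gaussian matrices, and let $\mathbf X\mathbf X^\top=\mathbf I_n$. Then, uniformly in $d$ and $d_h$,*

$$\mathbb E[\operatorname{rank}(\mathbf H)]\le (1-1/e)\,n+O(1).$$

Theorem 2 in Appendix B proves this with the explicit additive term $(1+1/n)/(2e)$, which implies (1).

**Remark 1.** The proof uses only that the rows of $\mathbf Q$ are i.i.d. and that $\mathbf Q$ is independent of $\mathbf K$. It therefore also covers nonzero orthogonal tokens of unequal lengths, since dividing each row of $\mathbf Q$ by the length of its token does not change $\mathbf H$.

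**Remark 2.** Neither $1-1/e$ nor the limiting additive constant $1/(2e)$ can be lowered in a bound valid for all $d_h$ (Proposition 1).

**Remark 3.** For arbitrary inputs, the bound holds with the extra term $n\sqrt{d_h}\,\|\mathbf X\mathbf X^\top-\mathbf I_n\|_F$ (Proposition 2). This term is $o(1)$ under the source paper's almost-orthonormality assumption.

### 3.3 Discussions

We compare three ways of bounding $\sum_j u_j^n$ from below. The reduction to this sum is common to all three.

**The original proof** The source paper sets $p_j=1-u_j$, replaces $(1-p_j)^n$ by $e^{-np_j}$, and applies the AM–GM inequality. The $p_j$ are unknown, so the replacement error must be controlled for all $p\in[0,1]$. Its Lemma 2 does this by factoring a difference of powers and differentiating three auxiliary functions.

**The classical occupancy proof** The simplest alternative we know first uses Jensen's inequality to get $\sum_j u_j^n\ge n(1-1/n)^n$. It then estimates $(1-1/n)^n$. The familiar bound $(1-1/n)^{n-1}\ge1/e$ gives the additive term $1/e$, which is too large for (1) once $n\ge8$. Full strength needs a finer estimate, such as

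$$\Big(1-\frac1n\Big)^n=\exp\Big(-1-\sum_{k\ge1}\frac{1}{(k+1)n^k}\Big)\ge\exp\Big(-1-\frac1{2(n-1)}\Big)\ge\frac1e\Big(1-\frac1{2(n-1)}\Big).$$

**The present proof** We sum (2) and truncate the series of $e^{1/n}$, whose terms are all positive. No extremal distribution has to be identified, and no tail of a series has to be estimated.

Table 1: The work that follows the reduction.

| Proof | Steps | Additive term |
|---|---|---|
| Original | factorization; two monotonicity arguments; a maximization; AM–GM | $\frac2{e^2}\big(1+\frac1{n-1}\big)^2$ |
| Classical | Jensen; logarithmic series; geometric bound on its tail; $e^{-x}\ge1-x$ | $\frac1{2e}\big(1+\frac1{n-1}\big)$ |
| Present | Bernoulli; $e^x-1\ge x+x^2/2$ for $x\ge0$ | $\frac1{2e}\big(1+\frac1n\big)$ |

The saving over the classical route is more modest than the saving over the original: two stages become one line. The classical route's intermediate bound, $n-n(1-1/n)^n$, is sharper than ours by $O(1/n)$.

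## 4 Conclusion

The low-rank barrier follows from one tangent line and the fact that, given the keys, the rows of $\mathbf H$ are i.i.d. The head dimension never enters the estimate. Like the original theorem, our result concerns hardmax attention. We do not address the source paper's softmax experiments or its separate discussion of saturation at $d_h=\Omega(\log n)$.

## References

Anonymous. On the limitation and redundancy of Transformers: A rank perspective. Manuscript under double-blind review, n.d.

Srinadh Bhojanapalli, Chulhee Yun, Ankit Singh Rawat, Sashank Reddi, and Sanjiv Kumar. Low-rank bottleneck in multi-head attention models. In *International Conference on Machine Learning*, 2020.

Yihe Dong, Jean-Baptiste Cordonnier, and Andreas Loukas. Attention is not all you need: Pure attention loses rank doubly exponentially with depth. In *International Conference on Machine Learning*, 2021.

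Sariel Har-Peled. The birthday paradox, occupancy and the coupon collector problem. Lecture notes for CS 574, University of Illinois, 2024.

G. H. Hardy, J. E. Littlewood, and G. Pólya. *Inequalities*. Cambridge University Press, second edition, 1952.

Tomohiro Hayase, Benoît Collins, and Ryo Karakida. Gaussian equivalence for self-attention: Asymptotic spectral analysis of attention matrix. arXiv:2510.06685, 2025.

Valentin F. Kolchin, Boris A. Sevast'yanov, and Vladimir P. Chistyakov. *Random Allocations*. V. H. Winston & Sons, 1978.

Yaakov Malinovsky. A note on a recent conjecture in Mathematics Magazine. arXiv:2504.13960, 2025.

Alexandre B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

Ashish Vaswani et al. Attention is all you need. In *Advances in Neural Information Processing Systems*, 2017.

C. K. Wong and P. C. Yue. A majorization theorem for the number of distinct outcomes in $N$ independent trials. *Discrete Mathematics*, 6(4):391–398, 1973.

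## A Related Work

Bhojanapalli et al. (2020) showed that a small head dimension restricts the attention matrices a head can represent, and Dong et al. (2021) studied the loss of rank with depth. The $0.63n$ barrier is due to the source paper. So is the idea of fixing the keys and counting zero columns, which we keep and derive in full. Hayase et al. (2025, Section 6.1) also relate the argmax limit of attention to balls thrown into bins.

Counting empty bins is a classical subject (Kolchin et al., 1978). Wong and Yue (1973) proved by majorization that equal probabilities maximize the expected number of occupied bins; see Malinovsky (2025) for a short account. The standard bounds on $(1-1/n)^n$ appear in Har-Peled (2024, Lemma 6.1.1). We know of no second written proof of (1), so we assembled the classical proof in Section 3.3 from standard arguments as a benchmark.

Our tools are also old. Summing a supporting line taken at the mean is a standard proof of Jensen's inequality (see Hardy et al., 1952). The change of measure in Section B.1 is the usual $\chi^2$ comparison (see Tsybakov, 2009, Chapter 2). What this note adds to the main proof is the choice of $e^{-1/n}$, in place of the mean $1-1/n$, as the point of tangency. This choice removes the second stage.

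## B Proofs

The proof has two steps: count the zero columns, then sum (2).

**Theorem 2.** *(A detailed version of Theorem 1) Under the assumptions of Theorem 1, for all $n,d_h\ge1$,*

$$\mathbb E[\operatorname{rank}(\mathbf H)]\le B_n:=\Big(1-\frac1e\Big)n+\frac1{2e}\Big(1+\frac1n\Big). \tag{3}$$

*Proof.* Condition on $\mathbf W_k$. The columns of $\mathbf Q=\mathbf X\mathbf W_q$ are independent centered Gaussian vectors with covariance $\mathbf X\mathbf X^\top=\mathbf I_n$, so $\mathbf Q$ has i.i.d. entries. Each row of $\mathbf H$ is the same function of the corresponding row of $\mathbf Q$, so the rows of $\mathbf H$ are i.i.d.

Let $u_j$ be the probability that a row of $\mathbf H$ has a zero in position $j$. Every row has $n-1$ zeros, so $\sum_j u_j=n-1$. Column $j$ vanishes with probability $u_j^n$, and the rank is at most the number of nonzero columns. Hence

$$\mathbb E[\operatorname{rank}(\mathbf H)\mid \mathbf W_k]\le n-\sum_{j=1}^n u_j^n. \tag{4}$$

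Summing (2) over $t=e^{1/n}u_j$, $j=1,\dots,n$, gives

$$e\sum_{j=1}^n u_j^n\ \ge\ n(n-1)\big(e^{1/n}-1\big)\ \ge\ n(n-1)\Big(\frac1n+\frac1{2n^2}\Big)=n-\frac12\Big(1+\frac1n\Big). \tag{5}$$

Insert (5) into (4) and average over $\mathbf W_k$. $\square$

Bound (3) implies (1) for every $n\ge2$, because $1+\frac1n<\big(1+\frac1{n-1}\big)^2$ and, as $e<4$, also $\frac1{2e}<\frac2{e^2}$. This completes the proof of the source paper's main theorem.

### B.1 Extensions

The two results below justify Remarks 2 and 3. Neither is used in the proof above.

**Proposition 1.** *(Sharpness) Under the assumptions of Theorem 1, for each $n$,*

$$\lim_{d_h\to\infty}\mathbb E[\operatorname{rank}(\mathbf H)]=n-n\Big(1-\frac1n\Big)^n.$$

*As $n\to\infty$, the right side equals $(1-1/e)n+1/(2e)+O(1/n)$.*

*Proof.* The matrix $\mathbf Q\mathbf K^\top$ is a sum of $d_h$ independent copies of $\mathbf a\mathbf b^\top$, where $\mathbf a,\mathbf b$ are independent standard Gaussian vectors in $\mathbb R^n$. The entries of $\mathbf a\mathbf b^\top$ are centered and uncorrelated, with unit variance. By the central limit theorem, $\mathbf Q\mathbf K^\top/\sqrt{d_h}$ converges in law to an $n\times n$ Gaussian matrix $\mathbf G$.

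The function $\operatorname{rank}\circ\operatorname{hardmax}$ is bounded, invariant under positive scaling, and locally constant outside the null set of matrices with ties. The limit is therefore $\mathbb E[\operatorname{rank}(\operatorname{hardmax}(\mathbf G))]$.

The nonzero columns of $\operatorname{hardmax}(\mathbf G)$ have disjoint supports, so their number equals the rank. Each column vanishes with probability $(1-1/n)^n$, which gives the formula. The expansion follows from $(1-1/n)^n=\exp\big(-1-\frac1{2n}+O(n^{-2})\big)$. $\square$

Section B.1 of the source paper treats almost orthonormal tokens by perturbing the scores. Its last step appeals to continuity of the activation, whereas hardmax is discontinuous at ties. We avoid this issue by comparing the laws of the queries.

**Proposition 2.** *(General inputs) Let $\mathbf W_q,\mathbf W_k$ be independent Gaussian matrices. For any $\mathbf X\in\mathbb R^{n\times d}$, with $\mathbf E:=\mathbf X\mathbf X^\top-\mathbf I_n$,*

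$$\mathbb E[\operatorname{rank}(\mathbf H)]\le B_n+n\sqrt{d_h}\,\|\mathbf E\|_F. \tag{6}$$

*Proof.* Let $\lambda_1,\dots,\lambda_n$ be the eigenvalues of $\mathbf E$, and put $s:=d_h\|\mathbf E\|_F^2=d_h\sum_i\lambda_i^2$. If $s>1/2$, the right side of (6) exceeds $n$. So assume $s\le1/2$, which gives $|\lambda_i|<1$.

Condition on $\mathbf W_k$, and view $R:=\operatorname{rank}(\operatorname{hardmax}(\mathbf Q\mathbf K^\top))\in[0,n]$ as a function of $\mathbf Q$. Write $\mathbb E_0$ for expectation when $\mathbf Q$ is a Gaussian matrix. The proof of Theorem 2 applies to any fixed $\mathbf K$, so $\mathbb E_0[R]\le B_n$.

The true $\mathbf Q$ has independent $\mathcal N(\mathbf 0,\mathbf I_n+\mathbf E)$ columns. Let $L$ be its density with respect to the law of a Gaussian matrix. In an orthonormal eigenbasis of $\mathbf E$, both laws have independent coordinates. If $\varphi_v$ denotes the $\mathcal N(0,v)$ density, then $\int\varphi_{1+\lambda}^2/\varphi_1=(1-\lambda^2)^{-1/2}$ for $|\lambda|<1$. Thus

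$$\mathbb E_0[L^2]=\prod_{i=1}^n(1-\lambda_i^2)^{-d_h/2}\le(1-s)^{-1/2}\le1+s.$$

The first inequality uses $\prod_k(1-a_k)\ge1-\sum_k a_k$ for $a_k\in[0,1]$. The second uses $(1+s)^2(1-s)=1+s(1-s-s^2)\ge1$. Since $\mathbb E_0[L]=1$, the Cauchy–Schwarz inequality gives

$$\mathbb E[R\mid\mathbf W_k]=\mathbb E_0[R]+\mathbb E_0[R(L-1)]\le B_n+n\sqrt{\mathbb E_0[L^2]-1}\le B_n+n\sqrt s.$$

Average over $\mathbf W_k$. $\square$

**The almost orthonormal regime** The source paper assumes $d\ge n$ and $|E_{ij}|\le\epsilon=o\big(1/(n^{3/2}(d+d_h))\big)$. In this regime,

$$n\sqrt{d_h}\,\|\mathbf E\|_F\le\epsilon\,n^{3/2}\sqrt{nd_h}\le\tfrac12\,\epsilon\,n^{3/2}(d+d_h)=o(1).$$

Hence $\mathbb E[\operatorname{rank}(\mathbf H)]\le(1-1/e)n+1/(2e)+o(1)$, and (1) holds for all sufficiently large $n$. The same bound holds for the numerical rank at any positive threshold, which never exceeds the rank.
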